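# Low-Rank Approximation in Unitarily Invariant Norms: Trading Rounds for Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(1+\epsilon)$-approximate rank-$k$ approximation of a matrix accessed through matrix-vector products. Bakshi, Clarkson and Woodruff (STOC 2022) solved the Schatten-$p$ problem with $\tilde O(kp^{1/6}/\epsilon^{1/3})$ products, made in $\tilde O(p^{1/6}/\epsilon^{1/3})$ adaptive rounds. We extend their theorem to other norms and to fewer rounds, with matching lower bounds.

Our main result is one formula that gives, up to logarithmic factors, the optimal tradeoff between products and rounds for every *log-submodular* unitarily invariant norm. This class contains the Schatten, Ky Fan and Lorentz norms and their sums. The formula is attained by an algorithm that is not told the norm. For Schatten-$p$ with $p\le1/\epsilon$ and $r\ge\sqrt p$ rounds, it equals $kp^{1/6}/\epsilon^{1/3}+k\sqrt p/(\epsilon r^2)$. For other norms, every exponent of $1/\epsilon$ between $1/3$ and $1/2$ occurs.

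We also show that *every* unitarily invariant norm requires $\Omega(k/\epsilon^{1/3}+k/(\epsilon r^2))$ products in large enough dimension. For fixed $r$ and $\epsilon$, we determine the complexity of every such norm up to one logarithm. The lower bounds rest on an exact identity for the posterior of the kernel of a tilted Wishart matrix.

## 1 Introduction

Krylov methods compute low-rank approximations of matrices that can be applied to vectors but are too large to write down. They have two costs: the total number of products, and the number of times the method must wait for answers. The second is the number of passes in a stream, or of synchronizations in a distributed computation.

**The Model with Rounds.** The input is $A\in\mathbb R^{n\times d}$, and we assume $n\ge d\ge2k$. In each round the algorithm submits a batch of vectors and receives their products with $A$ or $A^\top$. The batch, including its size, may depend on earlier answers and on random bits. The output is $Z\in\mathbb R^{d\times k}$ with orthonormal columns, and it should satisfy
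$$\|A(I-ZZ^\top)\|_\Phi\le(1+\epsilon)\|A-A_k\|_\Phi. \tag{1.1}$$
Here $A_k$ is the truncated SVD, and $\|\cdot\|_\Phi$ applies a symmetric norm $\Phi$ on $\mathbb R^d$ to the singular values. Every unitarily invariant norm has this form. Let $Q_\Phi(r,\epsilon)$ be the least worst-case number of products with which an algorithm using at most $r$ rounds achieves (1.1), with probability $2/3$ on every input.

**What Is Known.** Musco and Musco [MM15] used $\tilde O(k/\sqrt\epsilon)$ products for the spectral and Frobenius norms. Musco, Netrapalli, Sidford, Ubaru and Woodruff [MNS+18, Appendix C] extended this guarantee to all unitarily invariant norms, with a small additive error. Bakshi, Clarkson and Woodruff [BCW22] improved the Schatten-$p$ count to $O(kp^{1/6}\epsilon^{-1/3}\log(d/\epsilon))$ for $p\le1/\epsilon$. Zhang et al. [ZWZ+26] recently showed that this is optimal up to logarithms when rounds are free.

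**Beyond Schatten Norms and Free Rounds.** These results do not say which other norms admit a rate better than $\epsilon^{-1/2}$. A natural example is the Ky Fan norm, which charges only for the largest few residual directions. They also leave a gap between sketching, which uses $O(k/\epsilon)$ products in constantly many rounds for the Frobenius norm [CW09], and Krylov iteration, which uses about $\epsilon^{-1/3}$ rounds.

**The Question.**

> *For a given norm and a given number of rounds, how many matrix-vector products does low-rank approximation need?*

### 1.1 Our Results

Write $\vee$ and $\wedge$ for entrywise maximum and minimum. Let $\mathbf 1_j\in\mathbb R^d$ be the indicator of the first $j$ coordinates, and let $\varphi(j)=\Phi(\mathbf 1_j)$. Call $\Phi$ *log-submodular* if
$$\Phi(u\vee v)\,\Phi(u\wedge v)\le\Phi(u)\,\Phi(v)\qquad\text{for all }u,v\ge0.$$

The complexity is determined by the behavior of $\Phi$ near one family of vectors. For an integer $t\in[k,d]$, define $\rho^t\in\mathbb R^d$ and its sensitivity $\Delta_\Phi$ by
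$$\rho^t_i=\begin{cases}1&i\le k,\\ \max\{0,\,1-i^2/t^2\}&i>k,\end{cases}\qquad\qquad \Delta_\Phi(t,\gamma)=\frac{\Phi(\rho^t+\gamma\mathbf 1_k)}{\Phi(\rho^t)}-1.$$
For $r\in[1,\infty]$, put $\gamma(t,r)=\max\{k/t,1/r\}^2$ and
$$T_\Phi(r,\epsilon)=\min\{t\in[k,d]:\ \Delta_\Phi(t,\gamma(t,r))\le\epsilon\}.$$
If no such $t$ exists, set $T_\Phi=d$. Throughout, $\epsilon\in(0,1)$, and $c,C$ denote positive absolute constants.

**Theorem 1.1 (Main Theorem; see Theorems 5.1 and 6.1).** *For every log-submodular $\Phi$ and all $k,r,\epsilon$,*
$$Q_\Phi(r,\epsilon)\ge c\,T_\Phi(r,\epsilon)\qquad\text{and}\qquad Q_\Phi(Cr\log d,\ \epsilon)\le C\,T_\Phi(r,\epsilon)\log^2d.$$

| Norm | Earlier bound, rounds free | $T_\Phi(r,\epsilon)$, up to constants |
|---|---|---|
| Frobenius, nuclear | $\tilde\Theta(k/\epsilon^{1/3})$ | $\frac k{\epsilon^{1/3}}+\frac k{\epsilon r^2}$ |
| Schatten-$p$, $p\le1/\epsilon$ | $\tilde\Theta(kp^{1/6}/\epsilon^{1/3})$ | $\frac{kp^{1/6}}{\epsilon^{1/3}}+\frac{k\sqrt p}{\epsilon r^2}$, for $r\ge\sqrt p$ |
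| Ky Fan $\sum_{i\le\kappa}\sigma_i$, $\kappa\ge k$ | $\tilde O(k/\sqrt\epsilon)$ | $\frac k{\epsilon^{1/3}}+k\sqrt{\frac k{\epsilon\kappa}}+\frac k{\epsilon r^2}$, for $r\ge C\sqrt{\frac k{\epsilon\kappa}}$ |
| Lorentz $\sum_ii^{\alpha-1}\sigma_i$, fixed $\alpha\in(0,1)$ | $\tilde O(k/\sqrt\epsilon)$ | $\frac k{\epsilon^{1/(2+\alpha)}}+\frac k{(\epsilon r^2)^{1/\alpha}}$ |
| Frobenius plus spectral | $\tilde O(k/\sqrt\epsilon)$ | $\frac k{\epsilon^{1/3}}+\frac{k^{4/5}}{\epsilon^{2/5}}+\frac k{\epsilon r^2}+\frac1{\epsilon^2r^4}$ |

*Table 1. All entries are capped at $d$. Earlier bounds are from [BCW22, ZWZ+26, MNS+18]. The last column is computed in Appendix A.*

For Schatten norms, one logarithm suffices.

**Corollary 1.2 (Schatten-$p$ Tradeoff).** *Let $1\le p\le1/\epsilon$ and $\sqrt p\le r\le p^{1/6}/\epsilon^{1/3}$. Then $O\big(\frac{k\sqrt p}{\epsilon r^2}\log\frac d\epsilon\big)$ products in $O(r\log\frac d\epsilon)$ rounds suffice. Every $r$-round algorithm needs $\Omega\big(\min\{d,\frac{k\sqrt p}{\epsilon r^2}\}\big)$ products.*

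The query bound of [BCW22] is the endpoint $r=p^{1/6}/\epsilon^{1/3}$. The corollary shows that their number of rounds is necessary for their number of products, up to logarithms.

The next two results make no assumption on the norm.

**Theorem 1.3 (All Norms).** *For every $\Phi$,*
$$Q_\Phi(r,\epsilon)\ge c\min\Big\{d,\ \frac k{\epsilon^{1/3}}+\frac k{\epsilon r^2}\Big\}.$$
*The upper bound of Theorem 1.1 holds for every $\Phi$ if $\Delta_\Phi(t,\gamma)$ is replaced by $\gamma\varphi(k)/\Phi(\rho^t)$ in the definition of $T_\Phi$.*

**Theorem 1.4 (All Norms, Exact Number of Rounds).** *For an integer $r\ge1$, let $N_\Phi(r)=\max_{k\le t\le d}t\,(\varphi(k)/\varphi(t))^{2r}$. For every $\Phi$,*
$$c^rN_\Phi(r)\le Q_\Phi(r,\epsilon)\le(C/\epsilon)^{4r+2}N_\Phi(r)\log(d/k).$$
*For Schatten norms the logarithm can be dropped. Thus for fixed $r$ and $\epsilon$, the Schatten-$p$ complexity is $\Theta(k+k(d/k)^{1-2r/p})$.*

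**Remark 1.5 (One Output for All Norms).** Given only $k$, $t$ and $r$, our algorithm has relative error at most $\Delta_\Phi(t,\gamma(t,r))$ in all log-submodular norms simultaneously. No algorithm with $ct$ products and $r$ rounds guarantees less, even if it is designed for just one of them.

**Remark 1.6.** The last norm in Table 1 is within a factor of two of the Frobenius norm. Yet for constant $k$ its exponent is $2/5$, against $1/3$ for Frobenius.

### 1.2 Open Questions

We do not determine the logarithmic factors in Theorem 1.1. For norms that are not log-submodular, the two bounds of Theorem 1.3 need not match in their dependence on $\epsilon$. We have not optimized the power of $1/\epsilon$ in Theorem 1.4.

## 2 Technical Overview

### 2.1 Algorithms

The algorithm of [BCW22] runs block Krylov iteration with two block sizes. If the larger block sees a spectral gap, the problem is solved almost exactly. Otherwise the tail is heavy, and a rough answer suffices.

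We run all dyadic block sizes up to about $t$ in parallel, each with a budget of about $t$ products. If none sees a gap, the tail dominates a multiple of $\rho^t$ entry by entry. We then bound all Ky Fan norms of the residual at once, and find that the residual is no worse than the tail with its first $k$ entries raised by a factor $1+\gamma$. By log-submodularity, this change hurts most when the tail is as small as possible, namely $\rho^t$.

### 2.2 Query Lower Bounds

The instances in [BCW22, ZWZ+26] are shifted Wishart matrices. In dimension $m$, a kernel of dimension $k$ comes with a gap of order $(k/m)^2$. To bound rounds we need a gap of order $1/r^2$, chosen independently of $k$ and $m$. We get it by reweighting the Wishart law by the power $a/2$ of the product of its nonzero eigenvalues. This widens the gap to about $(a/m)^2$.

The posterior of the kernel is now biased toward directions that the algorithm knows. We compute this bias by integration by parts. One round multiplies the expected overlap between the queries and the kernel by at most $1+2a/m$, and each query adds at most $2k/m$. The multiplier does not depend on the batch size, and the bound holds for up to $m/2$ queries.

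Small overlap of $Z$ with the top singular space does not by itself imply a large residual [BCW22, Appendix A]. We therefore append a short Krylov iteration started from $Z$. If the overlap is still small, we construct $k/2$ directions orthogonal to $Z$ on which $A$ is large. This statement concerns only singular values, so it applies to every norm.

## 3 Additional Related Work

Bakshi and Narayanan [BN23] proved an $\Omega(\log n/\sqrt\epsilon)$ bound for rank-one spectral approximation. They also removed the dimension from the rank-one upper bound for fixed $p$.

Geometric growth of overlap is the mechanism in the PCA lower bounds of Simchowitz, El Alaoui and Recht [SAR18]. They use deformed Wigner matrices whose dimension is much larger than the number of queries. Kacham and Woodruff [KW23] bound rounds in the stronger model of general linear measurements. Their results cover constant-factor Schatten and Ky Fan approximation, and include an $\Omega(p)$ round bound for fixed $p$. Their round bounds are at most logarithmic in the dimension.

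The conditioning property of Wishart matrices is due to Braverman, Hazan, Simchowitz and Woodworth [BHSW20]. Its rank-deficient form, and the case $a=0$ of our Lemma 6.3, are due to [ZWZ+26], the work closest to our lower bound. The use of pinching, and the idea of appending Krylov steps inside a lower bound, come from [BCW22]. Submodular norms were studied by Patton, Russo and Singla [PRS23].

## 4 Preliminaries

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, with $\sigma_i=0$ for $i>d$. The *tail* $x\in\mathbb R^d$ has entries $x_i=\sigma_{k+i}$. The *residual* $s\in\mathbb R^d$ lists the singular values of $A(I-ZZ^\top)$ in decreasing order. Thus (1.1) reads $\Phi(s)\le(1+\epsilon)\Phi(x)$. By interlacing, $x_i\le s_i\le\sigma_i$.

**Majorization.** For $u,v\ge0$, write $u\prec_wv$ if, for every $j$, the sum of the $j$ largest entries of $u$ is at most the corresponding sum for $v$.

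**Fact 4.1 (Ky Fan; see [Bha97]).** *If $u\prec_wv$, then $\Phi(u)\le\Phi(v)$. If $w_1,\dots,w_j$ and $z_1,\dots,z_j$ are orthonormal families, then $\sum_iw_i^\top Az_i\le\sum_{i\le j}\sigma_i$.*

Let $u\in[0,1]^d$ be decreasing with at most $t$ nonzero entries, where $t\ge k$. Since $\min\{j,k\}\ge(k/t)\min\{j,t\}$ for all $j$,
$$(1+\gamma k/t)\,u\prec_wu+\gamma\mathbf 1_k. \tag{4.1}$$
Together with the triangle inequality, this gives
$$\gamma k/t\le\Delta_\Phi(t,\gamma)\le\gamma\varphi(k)/\Phi(\rho^t). \tag{4.2}$$

**Fact 4.2 (Examples; compare [PRS23]).** *Let $p\ge1$ and $w_1\ge\dots\ge w_d\ge0$, with $w_1>0$. The norms $(\sum_iw_i\sigma_i^p)^{1/p}$, and all sums of such norms, are log-submodular.*

*Proof.* The function $\psi(j)=w_1+\dots+w_j$ is concave. Hence the $p$-th power of the norm, which equals $\int_0^\infty\psi(|\{i:u_i^p>\tau\}|)\,d\tau$, is monotone and submodular in $u\ge0$. Monotone submodular functions are closed under sums and under composition with increasing concave functions. Take $p$-th roots, add, and take the logarithm. ∎

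**Random Matrices.** A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Fact 4.3.** *Let $G$ be an $N\times\ell$ Gaussian matrix with $N\ge\ell\ge2$, and let $u>0$.*

1. *[DS01] With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt\ell+u$ of $\sqrt N$.*
2. *[HMT11, Proposition A.3] With $\nu=N-\ell+1$, we have $\Pr[\sigma_{\min}(G)\le\nu/(eu\sqrt N)]\le u^{-\nu}$.*

**Fact 4.4 ([KL17]).** *If $\hat\Gamma$ is the empirical covariance of $b$ samples from $\mathcal N(0,\Gamma)$ and $\Gamma\preceq I$, then $\mathbb E\|\hat\Gamma-\Gamma\|_{\rm op}\le C(\sqrt{\operatorname{tr}\Gamma/b}+\operatorname{tr}\Gamma/b)$.*

**Fact 4.5 (Wishart Conditioning; [BHSW20], [ZWZ+26, Lemma 4.1]).** *Let $W=XX^\top$ with $X$ an $m\times\ell$ Gaussian matrix, $\ell\le m$. Suppose a deterministic algorithm has made $h<\ell$ adaptive orthonormal queries. In an orthonormal basis that starts with the queries, write*
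$$W=\begin{pmatrix}H&B^\top\\B&W'+BH^{-1}B^\top\end{pmatrix}.$$
*The transcript determines $H$ and $B$, and $H$ is almost surely invertible. Given the transcript, $W'$ is distributed as $X'X'^\top$ with $X'$ an $(m-h)\times(\ell-h)$ Gaussian matrix.*

*Proof.* Induct on $h$. A new orthogonal query is equivalent to a query to $W'$, and by rotation we may take it to be the first basis vector. Let $z^\top$ be the first row of $X'$, and let $X''$ be the other rows. The answer reveals $\|z\|^2$ and $X''z$. The new Schur complement is $X''(I-zz^\top/\|z\|^2)X''^\top$, which has the stated law given $z$ and $X''z$. ∎

As observed in [ZWZ+26], this implies
$$Q_\Phi(r,\epsilon)\ge k. \tag{4.3}$$
Indeed, take $m=d$ and $\ell=k$. The tail is zero, so $Z$ must span the range of $W$. That range determines the range of $W'$, which after $h<k$ queries is a uniformly random nontrivial proper subspace.

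## 5 Algorithms for Unitarily Invariant Norms

### 5.1 The Tradeoff Algorithm

**Theorem 5.1 (Simultaneous Upper Bound).** *Let $k\le t\le d$ and $(k/t)^2\le\gamma\le1$. Algorithm 5.2 uses $O(t\log d\,\log(2/\gamma))$ products in $O(\gamma^{-1/2}\log d)$ rounds. With probability at least $9/10$, one of the following holds:*

*(a) $s\prec_w(1+\gamma k/t)\,x$;*

*(b) for some $\beta>0$, both $x\ge\beta\rho^t$ and $s\prec_wx\vee\beta(1+\gamma)\mathbf 1_k$.*

*In either case $\Phi(s)\le(1+\gamma\varphi(k)/\Phi(\rho^t))\,\Phi(x)$ for all $\Phi$, and $\Phi(s)\le(1+\Delta_\Phi(t,\gamma))\,\Phi(x)$ for all log-submodular $\Phi$.*

The upper bounds in Theorems 1.1 and 1.3 follow by taking $t=T_\Phi$ and $\gamma=\gamma(t,r)$. If $T_\Phi=d$, we read the whole matrix.

> **Algorithm 5.2 (Block Krylov at All Scales).**
>
> **Input:** access to $A$, and parameters $k,t,\gamma$.
>
> 1. If $4t>d$, read $A$ with $d$ products and return an optimal $Z$.
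> 2. Put $g=\sqrt\gamma/2$, $\zeta=g^2/d$ and $(b_0,g_0)=(2k,g)$. For each $j\ge1$ with $2^{j-1}k<t$, put $b_j=2^{j+1}k$ and $g_j=\max\{g,\,2^{j-1}k/t\}$.
> 3. In parallel over $j$, draw a $d\times b_j$ Gaussian matrix $G_j$ and compute $(AA^\top)^iAG_j$ for $0\le i\le\lceil C\log(d/\zeta)/g_j\rceil$.
> 4. Let $P$ project onto the span of all these columns. Compute $PA$ by applying $A^\top$ to a basis of the span.
>
> **Output:** the top $k$ right singular vectors $Z$ of $PA$.

Write $\theta_i=\sigma_i(PA)$. We first need a version of the Chebyshev argument of [MM15].

**Lemma 5.3 (Convergence).** *Let $2\le b<d$ and $g,\zeta\in(0,1]$. Let $G$ be a $d\times b$ Gaussian matrix. Suppose the range of $P$ contains the columns of $(AA^\top)^iAG$ for $0\le i\le q$, where $q\ge C\log(d/\zeta)/g$. With probability at least $1-1/(10d)$, the following hold for all $i\le b$:*

1. *$\theta_i\ge(1-\zeta)\sigma_i/(1+g^2)$.*
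2. *If $\sigma_i\ge(1+g^2)\sigma_{b+1}$, then $\theta_i\ge\sigma_i-\zeta\sigma_{b+1}$.*

*Proof.* By rotation invariance, assume $A$ is diagonal. Let $G_1$ be the first $b$ rows of $G$, let $G_2$ be the rest, and put $F=G_2G_1^{-1}$. Markov's inequality for $\|G_2\|_F^2$ and Fact 4.3(2) give $\|F\|_{\rm op}=O(d^3)$ with the stated probability. If $\sigma_{b+1}=0$, then $PA=A$ and we are done.

Otherwise, take any $\alpha>0$ with $\sigma_i\ge(1+g^2)\alpha$. Let $f(y)=y\,\mathsf T_{2q}(y/\alpha)$, where $\mathsf T_{2q}$ is the Chebyshev polynomial. Then $|f|\le\alpha$ on $[0,\alpha]$. For $y\ge(1+g^2)\alpha$,
$$f(y)/y\ge(1+g)^{2q}/2\ge\|F\|_{\rm op}/\zeta.$$
Since $f$ is odd of degree $2q+1$, the columns of $f(A)GG_1^{-1}$ lie in the range of $P$.

Let $v$ be a unit vector supported on the first $i$ coordinates. Apply $f(A)GG_1^{-1}$ to the vector in $\mathbb R^b$ with entries $v_j\sigma_j/f(\sigma_j)$ for $j\le i$, and zero elsewhere. The result is $y_v=Av+e$, where $e$ is supported on coordinates beyond $b$. The part of $e$ on coordinates with $\sigma_j\le\alpha$ has norm at most $\zeta\alpha$.

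For (2), take $\alpha=\sigma_{b+1}$. Then $\|(I-P)Av\|\le\|e\|\le\zeta\alpha$, so $\|PAv\|\ge\sigma_i-\zeta\alpha$ for all such $v$.

For (1), take $\alpha=\sigma_i/(1+g^2)$. Since $\|y_v\|\ge\alpha$, the part of $y_v$ on coordinates with $\sigma_j\le\alpha$ has norm at most $\zeta\|y_v\|$. Hence $\|A^\top y\|\ge(1-\zeta)\alpha\|y\|$ on an $i$-dimensional subspace of the range of $P$.

In both cases the Courant–Fischer theorem completes the proof. ∎

Next we turn bounds on the $\theta_i$ into bounds on every Ky Fan norm of the residual.

**Lemma 5.4 (Partial Pinching).** *For $0\le\ell\le k$ and $h\ge1$,*
$$\sum_{i\le h}s_i\le\sum_{i=\ell+1}^{\ell+h}\sigma_i+\sum_{i\le\ell}(\sigma_i-\theta_i).$$

*Proof.* Let $(w_i,z_i)$, $i\le\ell$, be the leading singular pairs of $PA$. Let $(u_i,v_i)$, $i\le h$, be those of $E=A(I-ZZ^\top)$. Discard pairs with singular value zero.

Since $Pw_i=w_i$, we have $A^\top w_i=\theta_iz_i$. Therefore $E^\top w_i=0$ and $Ez_i=0$. So the $w_i$ and $u_i$ together are orthonormal, and so are the $z_i$ and $v_i$. Finally, $w_i^\top Az_i=\theta_i$ and $u_i^\top Av_i=s_i$. Apply Fact 4.1. ∎

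*Proof of Theorem 5.1.* Step 1 gives (a), so assume $4t\le d$. Then every $b_j<d$, and there are at most $d$ runs. Condition on the conclusion of Lemma 5.3 for all of them.

**Some block sees a gap.** Suppose $\sigma_k\ge(1+g_j^2)\sigma_{b_j+1}$ for some $j$. Then $\sigma_i-\theta_i\le\zeta x_1$ for all $i\le k$. Lemma 5.4 with $\ell=k$ gives $s\prec_w(1+k\zeta)x$, which implies (a).

**No block sees a gap.** Now $\sigma_k>0$, and we scale so that $\sigma_k=1$. Then $\sigma_{b_j+1}\ge1/(1+g_j^2)\ge1-g_j^2$ for all $j$. Put $\beta=1-g^2$.

For $i\le k$ we have $x_i\ge\sigma_{2k+1}\ge\beta$. For $k<i<t$, choose $j$ with $2^{j-1}k<i\le2^jk$. Then $k+i\le b_j$, so
$$x_i\ge1-\max\{g,i/t\}^2\ge\beta\,(1-i^2/t^2).$$
Thus $x\ge\beta\rho^t$.

Let $\ell<k$ be the number of indices with $\sigma_i\ge(1+g^2)\sigma_{2k+1}$. For $i>\ell$ we have $\sigma_i\le1+g^2$. Lemma 5.3 for run $0$ gives
$$\sigma_i-\theta_i\le\zeta\quad(i\le\ell),\qquad\qquad\sigma_i-\theta_i\le g^2+\zeta\quad(\ell<i\le k).$$
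Note that $k\zeta\le g^2$. For $h\le k$, Lemma 5.4 with this $\ell$ gives $\sum_{i\le h}s_i\le h(1+2g^2)$. For $h>k$, the same lemma with $k$ in place of $\ell$ gives
$$\sum_{i\le h}s_i\le\sum_{i\le h}x_i+2kg^2\le k(1+2g^2)+\sum_{k<i\le h}x_i.$$
Therefore
$$s\prec_wx\vee(1+2g^2)\mathbf 1_k. \tag{5.1}$$
Since $g^2\le1/4$, we have $1+2g^2\le(1-g^2)(1+4g^2)=\beta(1+\gamma)$. This proves (b).

**Norm bounds.** In case (a), both bounds follow from (4.2). In case (b), $s\prec_wx+\beta\gamma\mathbf 1_k$ and $\Phi(x)\ge\beta\Phi(\rho^t)$, which gives the first bound. For the second, put $y=\beta(\rho^t+\gamma\mathbf 1_k)$. Then $s\prec_wx\vee y$ and $x\wedge y\ge\beta\rho^t$, so
$$\Phi(s)\,\Phi(\beta\rho^t)\le\Phi(x\vee y)\,\Phi(x\wedge y)\le\Phi(x)\,\Phi(y).$$

**Cost.** We have $\log(d/\zeta)=O(\log d)$ and $g_j\ge g$, which gives the number of rounds. Run $j$ uses $O((b_j/g_j)\log d)$ products, and $b_j/g_j\le4t$ for every $j$. The costs of the runs with $g_j=g$ form a geometric series, and there are $O(\log(2/\gamma))$ other runs. Step 4 at most doubles the total. ∎

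*Proof of the upper bound in Corollary 1.2.* Use $\zeta=\epsilon/(4d)$ and, as in [BCW22], only two runs:
$$(b_0,g_0)=(2k,g)\ \text{ with }g=\frac1{2r},\qquad\qquad(b_1,g_1)=\Big(\Big\lceil\frac{2k}{\epsilon r^2}\Big\rceil,\frac1{\sqrt p}\Big).$$
Since $\epsilon r^2\le1$, we have $b_1\ge2k$ and $k\zeta\le g^2$. If $b_1\ge d$, read $A$. If either run sees a gap, the relative error is at most $k\zeta\le\epsilon$.

Otherwise scale so that $\sigma_k=1$. Then (5.1) holds, because its proof used only run $0$. Run $1$ gives $\|x\|_p^p\ge(b_1-k)(1+1/p)^{-p}\ge k/(e\epsilon r^2)$. Since $pg^2\le1$,
$$\|s\|_p^p-\|x\|_p^p\le k\big((1+2g^2)^p-(1-g^2)^p\big)=O(kp/r^2)=O(p\epsilon)\|x\|_p^p.$$
The relative error is $O(\epsilon)$, and multiplying $b_1$ by a constant makes it at most $\epsilon$. The cost is $O((kr+b_1\sqrt p)\log(d/\epsilon))$, and $kr\le k\sqrt p/(\epsilon r^2)$. ∎

### 5.2 A Fixed Number of Rounds

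Here we use the power scheme of [HMT11] without its final projection step. The analysis goes through a ridge-regularized spectral approximation, as in [CMM17].

*Proof of the upper bound in Theorem 1.4.* Apply $A$ and $A^\top$ alternately to $b$ Gaussian vectors for $r$ rounds, ending with $A^\top$. This yields $b$ samples from $\mathcal N(0,\Gamma)$, where $\Gamma=(A^\top A)^r$. Output the top $k$ eigenvectors $Z$ of their empirical covariance $\hat\Gamma$. If $x=0$ and $b\ge k$, this is exact, so assume $x\ne0$.

Let $\eta=\epsilon/6$ and $h=k+\lceil k/\eta\rceil\le2k/\eta$. If $h\ge d$, read $A$ instead. For the analysis, put $\nu=\eta\Phi(x)/\varphi(h)$, $\mu=\nu^{2r}$ and
$$D=\operatorname{tr}\Gamma(\Gamma+\mu I)^{-1}\le k+\sum_i\min\{1,(x_i/\nu)^{2r}\}.$$
Suppose $b\ge CD/\eta^2$. Apply Fact 4.4 to the samples multiplied by $(\Gamma+\mu I)^{-1/2}$. With probability at least $9/10$,
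$$(1-\eta)(\Gamma+\mu I)\preceq\hat\Gamma+\mu I\preceq(1+\eta)(\Gamma+\mu I).$$
The map $y\mapsto y^{1/r}$ is operator monotone, so $A^\top A\preceq(1-\eta)^{-1/r}(\hat\Gamma+\mu I)^{1/r}$. Compress both sides to $Z^\perp$, which is invariant under $\hat\Gamma$. For $i\le d-k$ this gives
$$s_i^{2r}\le\frac{\lambda_{k+i}(\hat\Gamma)+\mu}{1-\eta}\le\frac{1+\eta}{1-\eta}(x_i^{2r}+\nu^{2r}).$$
Hence $s_i\le(1+2\eta)(x_i+\nu)$ for all $i$.

Use this bound for $i\le h$, and use $s_i\le\sigma_i=x_{i-k}$ for $i>h$. Then $s\le(1+2\eta)(y+\nu\mathbf 1_h)$, where $y$ is $x$ with the entries $x_{h-k+1},\dots,x_h$ repeated once, truncated to length $d$. The repetition leaves the first $h-k$ sorted partial sums unchanged. It raises each later one by at most $kx_{h-k+1}\le\eta\sum_{i\le h-k}x_i$. So $y\prec_w(1+\eta)x$, and
$$\Phi(s)\le(1+2\eta)^2\Phi(x)\le(1+\epsilon)\Phi(x).$$

It remains to bound $D$ independently of $A$. We have $x_i\le\Phi(x)/\varphi(i)$ and $\varphi(h)\le(h/k)\varphi(k)$. Therefore
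$$D\le2k+(2/\eta^2)^{2r}\sum_{i>k}\Big(\frac{\varphi(k)}{\varphi(i)}\Big)^{2r}\le2k+(2/\eta^2)^{2r}N_\Phi(r)\ln\frac dk.$$
For Schatten-$p$ we have $\sum_i(x_i/\nu)^p=h/\eta^p$. If $2r\ge p$, then $D\le k+h/\eta^{2r}$. If $2r<p\le\infty$, Hölder's inequality gives $D\le k+d^{1-2r/p}h^{2r/p}/\eta^{2r}$. In every case the total number of products, $rb$, is within the claimed bound. ∎

## 6 Query Lower Bounds

**Theorem 6.1 (Lower Bound).** *Let $k\le t\le d$, $r\in[1,\infty]$ and $\gamma=\gamma(t,r)$. Suppose that $\epsilon<\gamma k/t$, or that $\Phi$ is log-submodular and $\epsilon<\Delta_\Phi(t,\gamma)$. Then $Q_\Phi(r,\epsilon)\ge ct$.*

For Theorem 1.1, take $t=T_\Phi-1$, or use (4.3) if $T_\Phi=k$. For Theorem 1.3, take the largest integer $t\le d$ that is strictly below $\max\{k\epsilon^{-1/3},k/(\epsilon r^2)\}$.

Our hard inputs are random symmetric $m\times m$ matrices, padded with zeros to size $n\times d$. By averaging over the random seed, it suffices to consider deterministic algorithms. We orthonormalize the queries and omit dependent ones. Let $Z_0$ denote the first $m$ rows of the output. A vector in $\mathbb R^m$ orthogonal to the columns of $Z_0$ is, after padding, orthogonal to those of $Z$.

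### 6.1 What One Round Reveals

**Definition 6.2 (Tilted Wishart Ensemble).** Let $X$ be an $m\times(m-k)$ Gaussian matrix, with $k<m/2$, and let $a\ge0$ be an integer. Write $\operatorname{pdet}$ for the product of the nonzero eigenvalues. The law $\mathcal W(m,k,a)$ has density proportional to $\operatorname{pdet}(W)^{a/2}$ with respect to the law of $XX^\top$.

Multiplying the Wishart density of $X^\top X$ by $\det^{a/2}$ adds $a$ degrees of freedom. So the nonzero eigenvalues of $W\sim\mathcal W(m,k,a)$ are distributed as the squared singular values of an $(m+a)\times(m-k)$ Gaussian matrix. Let $U\in\mathbb R^{m\times k}$ be an orthonormal basis of $\ker W$.

**Lemma 6.3 (Posterior Overlap).** *Let $\mathcal F$ be the transcript of $h\le m/2$ adaptive orthonormal queries, forming the columns of $V$. Put $\omega=\mathbb E[\|V^\top U\|_F^2\mid\mathcal F]$. Let $V'$ be determined by $\mathcal F$ and have $b$ orthonormal columns, all orthogonal to $V$. Then*
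$$\mathbb E[\|V'^\top U\|_F^2\mid\mathcal F]\le\frac{kb+a\min\{b,\omega\}}{m-h}.$$

*Proof.* Use the notation of Fact 4.5. Put $m'=m-h$ and
$$J=\begin{pmatrix}-H^{-1}B^\top\\I\end{pmatrix},\qquad S=J^\top J=I+BH^{-2}B^\top\succeq I.$$
Choose the basis of $V^\perp$ so that $S$ is diagonal. If $Y\in\mathbb R^{m'\times k}$ is any basis of $\ker W'$, then $JY$ is a basis of $\ker W$. Hence the block of $UU^\top$ on $V^\perp$ is $Y(Y^\top SY)^{-1}Y^\top$. Let $\Omega$ be its expectation given $\mathcal F$.

**The posterior.** The Schur complement of $H+\delta I$ in $W+\delta I$ is $W'+\delta S+O(\delta^2)$. Taking the coefficient of $\delta^k$ in $\det(W+\delta I)$ gives
$$\operatorname{pdet}(W)=\det(H)\,\operatorname{pdet}(W')\,\frac{\det(Y^\top SY)}{\det(Y^\top Y)}.$$
When $a=0$, Fact 4.5 shows that, given $\mathcal F$, the kernel of $W'$ is uniform and independent of $\operatorname{pdet}(W')$. For general $a$, the conditional law is this one reweighted by $\operatorname{pdet}(W)^{a/2}$. So we may represent $\ker W'$ as the span of a matrix $Y$ with density
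$$\pi(Y)\propto e^{-\|Y\|_F^2/2}\left(\frac{\det(Y^\top SY)}{\det(Y^\top Y)}\right)^{a/2}.$$
Let $\Pi=\mathbb E_\pi[Y(Y^\top Y)^{-1}Y^\top]$. Changing the sign of a row of $Y$ preserves $\pi$, so $\Pi$ and $\Omega$ are diagonal. Also $\Omega\preceq\Pi$, because $S\succeq I$.

The determinant ratio depends only on the span of $Y$. So, as for a Gaussian matrix, $Y^\top Y$ is independent of $Y(Y^\top Y)^{-1/2}$ and has mean $m'I$. It follows that $\mathbb E_\pi[YY^\top]=m'\Pi$.

**Integration by parts.** Let $y_i^\top$ be row $i$ of $Y$, and let $Y_\tau$ be $Y$ with this row multiplied by $e^\tau$. Then $\int e^{k\tau}\pi(Y_\tau)\,dY=1$ for all $\tau$. Differentiating at $\tau=0$ gives
$$k-\mathbb E_\pi\|y_i\|^2+a\,\mathbb E_\pi\big[S_{ii}\,y_i^\top(Y^\top SY)^{-1}y_i\big]-a\,\mathbb E_\pi\big[y_i^\top(Y^\top Y)^{-1}y_i\big]=0.$$
The two bracketed quantities are diagonal entries of orthogonal projectors, so they lie in $[0,1]$. The determinant ratio is also bounded. This justifies differentiating under the integral. We obtain the identity
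$$(m'+a)\,\Pi=kI+a\,S\Omega. \tag{6.1}$$

**Conclusion.** Let $D=(S-I)\Omega$. Then $0\preceq D\preceq S\Omega\preceq I$, and $\operatorname{tr}D=k-\operatorname{tr}\Omega=\omega$. Substituting $\Omega\preceq\Pi$ into (6.1) gives $m'\Omega\preceq kI+aD$. The trace of $D$ on any $b$-dimensional subspace is at most $\min\{b,\omega\}$, which proves the lemma. ∎

Consider an algorithm that makes at most $m/2$ queries in total. Let $w_j$ be the expectation of $\|V^\top U\|_F^2$ after round $j$, so $w_0=0$. Let $\bar b_j$ be the expected number of queries in round $j$. Each batch is determined by the preceding transcript. So Lemma 6.3 and concavity of the minimum give
$$w_j\le w_{j-1}+\frac2m\Big(k\bar b_j+a\min\{\bar b_j,\,w_{j-1}\}\Big). \tag{6.2}$$

We will use this as follows. If the final expected overlap is at most $k/40$, then $\|V^\top U\|_F^2\le k/4$ with probability at least $9/10$. In that event, fewer than $k/2$ eigenvalues of $U^\top VV^\top U$ exceed $1/2$. So there is a subspace $\mathcal U\subseteq\ker W$ with
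$$\dim\mathcal U\ge\lceil k/2\rceil\qquad\text{and}\qquad\|V^\top u\|^2\le\tfrac12\ \text{ for all unit }u\in\mathcal U. \tag{6.3}$$

### 6.2 Lower Bound for Many Rounds

**Lemma 6.4 (Small Gap).** *There are absolute constants $K\ge200$ and $c>0$ such that the following holds. Let $2Kk\le t\le d$, $r\ge2K$ and $\gamma=\gamma(t,r)$. There are an input distribution and $\beta>0$ for which every algorithm with $r$ rounds and $Q\le ct$ products satisfies, with probability at least $4/5$,*
$$x\le\beta\rho^t\qquad\text{and}\qquad s_{\lceil k/2\rceil}\ge\beta(1+2\gamma). \tag{6.4}$$

*Proof.* Take $K$ to be a large integer, and set
$$m=\lfloor t/27\rfloor,\qquad a=\lceil Km\sqrt\gamma\,\rceil,\qquad\eta=\frac a{27m},\qquad q=\lceil2/\eta\rceil,\qquad\beta=1-\eta^2.$$
Since $k/t\le\sqrt\gamma\le1/(2K)$ and $m\ge t/54$, we have
$$Kk/54\le a\le2Km\sqrt\gamma\le m,\qquad\eta^2\ge4\gamma,\qquad q+1\le56m/a.$$
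Draw $W\sim\mathcal W(m,k,a)$. Put $M=W/(12m)$ and $A=I-M$. A product with $A$ is equivalent to one with $W$.

**The spectrum.** By Fact 4.3(1), $0\preceq M\preceq I$ except with probability $2e^{-m/2}$. Let $\mu_j$ be the $j$-th smallest nonzero eigenvalue of $M$.

Fix $j<m-k$, and delete $j-1$ columns from the $(m+a)\times(m-k)$ Gaussian matrix that represents the spectrum. By interlacing, $12m\mu_j$ is at least the smallest squared singular value of what remains. Fact 4.3(2), with $u=2$ and $N\le2m$, gives
$$\mu_j\ge\frac{(a+k+j)^2}{96e^2m^2}\ge\Big(\frac{a+k+j}{27m}\Big)^2$$
except with probability $2^{-(a+k+j)}$. For the last index, use $\mu_{m-k}\ge\mu_{m-k-1}$ and $k\ge1$.

For large $K$, all these events hold together with probability at least $9/10$. Then for all $j\le m-k$,
$$x_j=1-\mu_j\le1-(\eta+j/t)^2\le(1-\eta^2)(1-j^2/t^2)\le\beta\rho^t_j.$$
The other entries of $x$ are zero.

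**The overlap.** Let $w$ be the expected overlap when the algorithm stops. The two branches of the minimum in (6.2) give
$$w\le\Big(1+\frac{2a}m\Big)^r\frac{2kQ}m\le108c\,e^{4Kr\sqrt\gamma}\,k,\qquad\qquad w\le\frac{2(k+a)Q}m\le8Kc\,t\sqrt\gamma.$$
If $\sqrt\gamma=1/r$, use the first bound. If $\sqrt\gamma=k/t$, use the second. In both cases $w\le108c\,e^{4K}k$.

Now append $q+1$ rounds that query the columns of $Z_0,MZ_0,\dots,M^qZ_0$. They use at most $56km/a\le3024m/K$ products. So the total stays below $m/2$ for large $K$ and small $c$. By (6.2), the final expected overlap is at most
$$\Big(1+\frac{2a}m\Big)^{q+1}\Big(w+\frac{2k^2(q+1)}m\Big)\le e^{112}\Big(108c\,e^{4K}+\frac{6048}K\Big)k.$$
Choose $K$ large and then $c$ small, so that this is at most $k/40$. With probability at least $4/5$, both (6.3) and the spectral events hold.

**Directions missed by $Z$.** Let $f$ be the polynomial of degree $q$ defined by
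$$f(\sin^2\theta)=\frac{\sin((2q+1)\theta)}{(2q+1)\sin\theta}.$$
Then $f(0)=1$, and $\mu f(\mu)^2\le(2q+1)^{-2}$ for $\mu\in[0,1]$. For a unit vector $u\in\mathcal U$, put
$$y=f(M)(I-VV^\top)u.$$
This vector has three properties.

- The columns of $f(M)Z_0$ lie in the span of $V$, so $Z_0^\top y=0$.
- We have $f(M)u=u$, so $\|y\|\ge u^\top y=1-\|V^\top u\|^2\ge1/2$.
- By the bound on $f$, we have $y^\top My\le(2q+1)^{-2}\le q^{-2}\|y\|^2$.

So the linear map $u\mapsto y$ is injective on $\mathcal U$. Its image is orthogonal to $Z$, and $\|Ay\|\ge(1-q^{-2})\|y\|$ there. By Courant–Fischer,
$$s_{\lceil k/2\rceil}\ge1-\eta^2/4\ge(1-\eta^2)(1+\eta^2/2)\ge\beta(1+2\gamma).\qquad∎$$

### 6.3 Lower Bound for Few Rounds

**Lemma 6.5 (Large Gap).** *Let $200k\le m\le d$, $R\ge1$ and $\beta=1/(2R)$. There is an input distribution for which every algorithm with $r$ rounds and $Q\le m/(201R)^{2r}$ products satisfies, with probability at least $4/5$,*
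$$x\le\beta\mathbf 1_m\qquad\text{and}\qquad s_{\lceil k/2\rceil}\ge R\beta.$$

*Proof.* Let $N=\lceil100R^2\rceil m$ and $a=N-m$. Draw $W\sim\mathcal W(m,k,a)$ and put $A=I-W/N$. By Fact 4.3(1), except with probability $2e^{-m/2}$, all eigenvalues of $A$ off $\ker W$ have magnitude at most $5\sqrt{m/N}\le\beta$. This gives $x\le\beta\mathbf 1_m$.

Append one round that queries the columns of $Z_0$. Since $1+2a/m\le202R^2$, (6.2) bounds the final expected overlap by
$$(202R^2)^r\,\frac{2kQ}m+\frac{2k^2}m\le\frac k{50}.$$
So (6.3) holds with probability at least $9/10$. For a unit vector $u\in\mathcal U$, put $y=(I-VV^\top)u$. Then $Z_0^\top y=0$ and $\|y\|^2\ge1/2$. Moreover $\|Ay\|\ge u^\top Ay=\|y\|^2\ge\|y\|/2$. Hence $s_{\lceil k/2\rceil}\ge1/2=R\beta$. ∎

We can now complete both lower bounds.

*Proof of Theorem 6.1.* If $t<2Kk$, use (4.3). Otherwise we claim that, for some input distribution and small enough $c$, every algorithm with $r$ rounds and $ct$ products satisfies (6.4) with probability at least $4/5$.

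For $r\ge2K$ this is Lemma 6.4. For $r<2K$, apply Lemma 6.5 with $m=\lfloor t/2\rfloor$ and $R=4$. Since $\mathbf 1_m\le\frac43\rho^t$ and $1+2\gamma\le3$, its conclusion gives (6.4) with $\frac43\beta$ in place of $\beta$.

Assume (6.4), and scale so that $\beta=1$. If $x=0$, then (1.1) fails because $s\ne0$. So assume $x\ne0$, and let $j=\lceil k/2\rceil$. For any decreasing $v\ge0$, we have $v+\gamma\mathbf 1_k\prec_wv+2\gamma\mathbf 1_j$.

By (6.4) and interlacing, $s\ge x+2\gamma\mathbf 1_j$. So (4.1) gives $\Phi(s)\ge(1+\gamma k/t)\Phi(x)$ for every $\Phi$.

Also $s\vee\rho^t\ge\rho^t+2\gamma\mathbf 1_j$ and $s\wedge\rho^t\ge x$. If $\Phi$ is log-submodular, then
$$\Phi(\rho^t+\gamma\mathbf 1_k)\,\Phi(x)\le\Phi(s\vee\rho^t)\,\Phi(s\wedge\rho^t)\le\Phi(s)\,\Phi(\rho^t).$$
That is, $\Phi(s)\ge(1+\Delta_\Phi(t,\gamma))\Phi(x)$. Under either hypothesis, (1.1) fails with probability at least $4/5$. ∎

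*Proof of the lower bound in Theorem 1.4.* Let $t$ attain the maximum in $N_\Phi(r)$. If $t<200k$, then $N_\Phi(r)<200k$ and (4.3) suffices. Otherwise apply Lemma 6.5 with $m=t$ and $R=5\varphi(t)/\varphi(k)$. Any algorithm with at most $N_\Phi(r)/1005^{2r}$ products then has, with probability at least $4/5$,
$$\Phi(s)\ge R\beta\varphi(k)/2>2\beta\varphi(t)\ge2\Phi(x).\qquad∎$$

## A Evaluating the Formula

All norms in Table 1 are log-submodular by Fact 4.2. For each one we estimate $\Delta=\Delta_\Phi(t,\gamma)$. The table follows by solving $\Delta\le\epsilon$ with $\gamma=\max\{k/t,1/r\}^2$.

**Schatten-$p$, with $p\le1/\epsilon$.** We have
$$(1+\Delta)^p=1+\frac{k((1+\gamma)^p-1)}{\|\rho^t\|_p^p},\qquad c\,(k+t/\sqrt p)\le\|\rho^t\|_p^p\le k+t/\sqrt p.$$
If $t\le k\sqrt p/2$, then $p\gamma\ge4$. Hence $(1+\Delta)^p>e\ge(1+\epsilon)^p$, and such $t$ are excluded.

If $t>k\sqrt p/2$ and $r\ge\sqrt p$, then $p\gamma\le4$, so $\Delta=\Theta(\gamma k\sqrt p/t)$. Since $k\sqrt p\le kp^{1/6}\epsilon^{-1/3}$, this gives the first two rows of the table and the lower bound in Corollary 1.2.

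The restriction on $r$ is nearly necessary. Since $(1+\gamma)^p\ge2^{p/r^2}$, we have $T_\Phi=d$ whenever $r\le c\sqrt{p/\log d}$.

**Ky Fan, with $\kappa\ge k$.** Here $\Delta=\gamma k/\Phi(\rho^t)$, and $c\min\{\kappa,t\}\le\Phi(\rho^t)\le\min\{\kappa,t\}$. This gives the third row. It also shows that $T_\Phi=d$ whenever $r<\sqrt{k/(\epsilon\kappa)}$.

**Lorentz.** Here $\Delta=\gamma\varphi(k)/\Phi(\rho^t)=\Theta_\alpha(\gamma(k/t)^\alpha)$.

**Frobenius plus spectral.** Here $\Phi(\rho^t)=\Theta(\sqrt t)$. Adding $\gamma\mathbf 1_k$ raises the spectral term by $\gamma$ and the Frobenius term by $\Theta(\gamma k/\sqrt t)$. Hence $\Delta=\Theta(\gamma(k/t+1/\sqrt t))$.
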